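# Robust Kalman Filtering: Sharp Growth Rates of the Least Favorable Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Kalman filter with a Kullback-Leibler tolerance is commonly assessed on its least favorable model. In steady state, stable filters are known to have bounded error on this model when the tolerance is small. We treat arbitrary tolerances, assuming that the Riccati recursion of the filter converges to an exponentially stable fixed point. In the interior of a horizon of length $T$, the mean square error is then bounded, of order $T$, of order $T^3$, or exponentially large, whatever the state dimension. The order is the same for every stable filter and for the optimal smoother. For each positive tolerance all four cases occur with at most two states, and we find the supremum of the exponential rates. Exponential growth requires a singular state matrix, but it can occur even when the steady-state least favorable model is stable.

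## I. Introduction

Suppose that a state must be estimated from a model whose transitions are known only up to a Kullback-Leibler tolerance $c>0$. Levy and Nikoukhah [1], building on [2], derived for this problem a risk-sensitive filter [3] with a time-varying parameter. They also constructed a least favorable model over a horizon $[0,T]$, which serves as a benchmark for comparing estimators.

The convergence of the filter for small $c$ is studied in [4], [5], and for degenerate densities in [8]. Zorzi and Levy [6] proved that, for small $c$, the least favorable model has a steady state on which every stable filter has bounded error. The extension to sensor networks in [7] also requires small $c$. These results leave open whether convergence of the filter is enough to bound the error and, if not, how large the error can be.

In this paper we answer both questions for filters that converge to an exponentially stable steady state, which is the kind of convergence given by a strict contraction. Let $\kappa>1$ be defined by
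$$\kappa-1-\log\kappa=2c. \tag{1}$$
As in [6], we consider times $t\in[\alpha T,\beta T]$, with $0<\alpha<\beta<1$ fixed. We prove the following.

1. The mean square error has order $1$, $T$ or $T^3$, or it grows exponentially in $T-t$ with base less than $\kappa$. The last case requires a singular state matrix.
2. No estimator improves this order, even if it is nonlinear, noncausal and designed for the least favorable model.
3. For every $c>0$, each case occurs for a model with at most two states whose filter converges from every initial covariance. With a specially chosen initial covariance, the exponential base can be arbitrarily close to $\kappa$ while the steady-state least favorable model is stable.

Thus the smallness condition in the performance bound of [6] cannot be replaced by convergence of the filter, or by a threshold on $c$ independent of the model. The exponent $3$ does not depend on the dimension because the risk-sensitivity parameter acts on the Riccati recursion as a scalar feedback, which can stabilize only one neutral direction. If stability of the steady state is dropped, order $T^{2n-1}$ occurs with $n$ states.

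Several ingredients are classical. For a fixed risk-sensitivity parameter, the breakdown of worst-case models is discussed in [2], [3]. Section III uses the Gaussian factorization behind the Rauch-Tung-Striebel smoother [9]. The estimates of Section IV are related to those for Toeplitz forms [10] and perturbed difference equations [11]. Section V uses a two-time-scale Lyapunov argument [12].

The paper is organized as follows. Section II recalls the filter and its least favorable model. Section III reduces the error to a deterministic quotient, whose growth is classified in Section IV. Section V constructs the examples, and Section VI concludes.

*Notation.* The spectral radius of $A$ is $\sigma(A)$, and $A$ is stable if $\sigma(A)<1$. Inequalities between symmetric matrices refer to the semidefinite order, and $\|x\|_W^2=x^\top Wx$. The letter $K$ denotes positive constants independent of $t$ and $T$. We write $f\asymp g$ for $g/K\le f\le Kg$.

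## II. Robust Kalman filtering

The nominal model is
$$x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t, \tag{2}$$
where $x_t\in\mathbb R^n$ and $v_t$ is normalized white Gaussian noise, independent of $x_0\sim\mathcal N(0,V_0)$ with $V_0>0$. As in [6], the pair $(A,C)$ is observable, $[B^\top\ D^\top]^\top$ is square and invertible, and $BD^\top=0$. Put
$$Q=BB^\top,\qquad R=DD^\top,\qquad M=C^\top R^{-1}C .$$
Every triple $(A,Q,M)$ with $Q>0$, $M\ge0$ and $(A,M)$ observable comes from such a model.

The robust filter [1] starts from $\hat x_0=0$ and obeys
$$\begin{aligned}
\hat x_{t+1}&=A\hat x_t+G_t(y_t-C\hat x_t), & G_t&=AV_tC^\top(CV_tC^\top+R)^{-1},\\
P_{t+1}&=AU_tA^\top+Q, & U_t&=(V_t^{-1}+M)^{-1},\\
V_{t+1}&=(P_{t+1}^{-1}-\theta_tI)^{-1}, & \theta_t&=\vartheta(P_{t+1}).
\end{aligned}\tag{3}$$
For nonzero $P\ge0$, the number $\vartheta(P)$ is the unique $\theta\in(0,1/\sigma(P))$ such that
$$\log\det(I-\theta P)+\operatorname{tr}(I-\theta P)^{-1}-n=2c. \tag{4}$$
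We write $\mathcal V(P)=(I-\vartheta(P)P)^{-1}P$ and, for $Y>0$, $\varphi(Y)=\vartheta(Y^{-1})$.

**Lemma 2.1.**

(i) The maps $\vartheta$ and $\mathcal V$ are smooth on the nonzero semidefinite matrices, and homogeneous of degrees $-1$ and $1$. Moreover $P\le\mathcal V(P)\le\kappa P$, with $\mathcal V(P)=\kappa P$ if $P$ has rank one.

(ii) The first variation of $\varphi$ at $Y$ is $\operatorname{tr}(\Lambda\,\delta Y)$, where
$$\Lambda=\frac{\Xi^3(I-\Xi)^{-2}}{\operatorname{tr}[\Xi^2(I-\Xi)^{-2}]},\qquad \Xi=\varphi(Y)Y^{-1}.$$
In particular $\Lambda>0$, $\operatorname{tr}\Lambda<1$, and smaller eigenvalues of $Y$ correspond to strictly larger eigenvalues of $\Lambda$.

(iii) If $\mathcal V(P')\le\mathcal V(P)$, then $\vartheta(P')\ge\vartheta(P)$.

*Proof.* Equation (4) reads $\operatorname{tr}g(\theta P)=2c$, where $g(u)=\log(1-u)+u/(1-u)$. We have $g(0)=0$, $g'(u)=u/(1-u)^2$ and $g(1-1/\kappa)=2c$. Hence $\theta P\le(1-1/\kappa)I$, and in the rank-one case the nonzero eigenvalue of $\theta P$ equals $1-1/\kappa$. The implicit function theorem gives the rest of (i), and implicit differentiation gives (ii).

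In terms of the eigenvalues $\omega_i$ of $\mathcal V(P)$, equation (4) is $\sum_i[\theta\omega_i-\log(1+\theta\omega_i)]=2c$. The left side increases in $\theta$ and in each $\omega_i$, which proves (iii). ∎

A *steady state* is a fixed point $V>0$ of the map $V_t\mapsto V_{t+1}$. Its associated matrices are written without time index. It is *exponentially stable* if the Jacobian of this map at $V$ is stable. Any trajectory converging to such a point does so exponentially fast.

The error $e_t=x_t-\hat x_t$ satisfies $e_{t+1}=\bar A_te_t+\bar B_tv_t$, with $\bar A_t=A-G_tC$ and $\bar B_t=B-G_tD$. The *least favorable model* over $[0,T]$, see [1], [6], is (2) with the same law of $x_0$ and with
$$v_t=H_te_t+\tilde K_t^{1/2}\xi_t,\qquad 0\le t<T,$$
where $\xi_t$ is normalized white Gaussian noise independent of $x_0$. Its parameters are computed backward from $\Omega_T^{-1}=0$:
$$\begin{aligned}
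X_{t+1}&=\Omega_{t+1}^{-1}+\theta_tI, & \tilde K_t&=(I-\bar B_t^\top X_{t+1}\bar B_t)^{-1},\\
H_t&=\tilde K_t\bar B_t^\top X_{t+1}\bar A_t,\quad & \Omega_t^{-1}&=\bar A_t^\top(X_{t+1}^{-1}-\bar B_t\bar B_t^\top)^{-1}\bar A_t .
\end{aligned}\tag{5}$$
Here $\Omega_t^{-1}$ denotes a possibly singular matrix. Expectation under this model is written $\tilde{\mathbb E}$.

A *stable filter* is a recursion $\hat x'_{t+1}=A\hat x'_t+G'_t(y_t-C\hat x'_t)$ with $\hat x'_0=0$, where $G'_t\to G'$ and $A-G'C$ is stable. We compare the three errors
$$E_{t,T}=\tilde{\mathbb E}\|e_t\|^2,\qquad E'_{t,T}=\tilde{\mathbb E}\|x_t-\hat x'_t\|^2,\qquad E^{\min}_{t,T}=\inf_g\tilde{\mathbb E}\|x_t-g(y_0,\dots,y_{T-1})\|^2 ,$$
where the infimum is over all measurable functions.

## III. Backward form of the least favorable model

Define
$$\begin{aligned}
\nu_t&=y_t-C\hat x_t, & S_t&=CV_tC^\top+R,\\
J_t&=U_tA^\top P_{t+1}^{-1},\quad & W_t&=U_t^{-1}+A^\top Q^{-1}A,
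\end{aligned}$$
and $w_t=e_t-J_te_{t+1}-V_tC^\top S_t^{-1}\nu_t$. The matrix inversion lemma gives
$$W_t^{-1}=U_t-J_tP_{t+1}J_t^\top,\qquad W_tJ_t=A^\top Q^{-1}. \tag{6}$$

**Lemma 3.1.** For all $c$ and $T$, recursion (5) is well defined, with $\tilde K_t>0$ and $0\le\Omega_t^{-1}<V_t^{-1}$. The least favorable density of $(e_0,\dots,e_T,\nu_0,\dots,\nu_{T-1})$ is proportional to $\exp(-\mathcal Q/2)$, where
$$\mathcal Q=\mathcal Q_0+\|e_0\|^2_{\Omega_0^{-1}},\qquad 
\mathcal Q_0=\|e_T\|^2_{V_T^{-1}}+\sum_{t<T}\big(\|\nu_t\|^2_{S_t^{-1}}+\|w_t\|^2_{W_t}\big). \tag{7}$$
Moreover $\mathcal Q\ge\|e_0\|^2_{V_0^{-1}}$.

*Proof.* Temporarily let $e_t\sim\mathcal N(0,V_t)$ and $v_t\sim\mathcal N(0,I)$ be independent. Then $\tilde e=e_t-V_tC^\top S_t^{-1}\nu_t$ has covariance $U_t$, the vectors $\tilde e$, $\nu_t$, $Bv_t$ are independent, and $e_{t+1}=A\tilde e+Bv_t$. It follows that $e_{t+1}$, $\nu_t$, $w_t$ are independent, with covariances $P_{t+1}$, $S_t$, $W_t^{-1}$. By a dimension count, $(e_t,v_t)\mapsto(e_{t+1},\nu_t,w_t)$ is a linear bijection. Comparing densities gives the algebraic identity
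$$\|e_t\|^2_{V_t^{-1}}+\|v_t\|^2=\|e_{t+1}\|^2_{P_{t+1}^{-1}}+\|\nu_t\|^2_{S_t^{-1}}+\|w_t\|^2_{W_t}. \tag{8}$$

Suppose that $0\le\Omega_{t+1}^{-1}<V_{t+1}^{-1}$, so that $0<X_{t+1}<P_{t+1}^{-1}$. By (8), the form
$$\|e_t\|^2_{V_t^{-1}}+\|v_t\|^2-\|e_{t+1}\|^2_{X_{t+1}}$$
is positive definite in $(e_t,v_t)$. Its restriction to $e_t=0$ shows that $\tilde K_t>0$, and hence $\Omega_t^{-1}\ge0$. Completing the square in $v_t$ and using (8), we obtain
$$\|e_t\|^2_{V_t^{-1}-\Omega_t^{-1}}+\|v_t-H_te_t\|^2_{\tilde K_t^{-1}}
=\|e_{t+1}\|^2_{V_{t+1}^{-1}-\Omega_{t+1}^{-1}}+\|\nu_t\|^2_{S_t^{-1}}+\|w_t\|^2_{W_t}. \tag{9}$$
Positive definiteness gives $\Omega_t^{-1}<V_t^{-1}$, which completes the backward induction.

The least favorable density of $(e_0,v_0,\dots,v_{T-1})$ has the quadratic form
$$\mathcal Q=\|e_0\|^2_{V_0^{-1}}+\sum_{t<T}\|v_t-H_te_t\|^2_{\tilde K_t^{-1}}.$$
Summing (9) yields (7). The change of variables is bijective because $e_t$, $e_{t+1}$ and $\nu_t$ determine $Bv_t$ and $Dv_t$. ∎

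**Proposition 3.1.** For every model, tolerance and horizon, $\tilde{\mathbb E}[e_te_t^\top]\le\kappa^{T-t}V_t$.

*Proof.* Since $\mathcal Q\ge\mathcal Q_0$, it suffices to bound the covariance $\Sigma_t$ of $e_t$ under the density proportional to $\exp(-\mathcal Q_0/2)$. Under this density, $e_T$ and all the $\nu_s$, $w_s$ are independent. Thus $\Sigma_T=V_T$ and
$$\Sigma_t=J_t\Sigma_{t+1}J_t^\top+(V_t-J_tP_{t+1}J_t^\top),$$
where the last term is positive definite by (6). If $\Sigma_{t+1}\le\kappa^{T-t-1}V_{t+1}$, then $\Sigma_{t+1}\le\kappa^{T-t}P_{t+1}$, and so $\Sigma_t\le\kappa^{T-t}V_t$. ∎

For a deterministic sequence $z=(z_0,\dots,z_T)$ in $\mathbb R^n$, put
$$\mathcal D_T(z)=\|z_0\|^2+\|z_T\|^2+\sum_{s<T}\|z_s-J_sz_{s+1}\|^2,\qquad 
\Gamma_{t,T}=\max_{z\ne0}\frac{\|z_t\|^2}{\mathcal D_T(z)} .$$
Solving backward for $z_t$ and applying the Cauchy-Schwarz inequality gives
$$\Gamma_{t,T}\le\sum_{s=t}^{T}\|J_t\cdots J_{s-1}\|^2. \tag{10}$$
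If $J_t$ is bounded, a sequence supported at $t$ shows that $\Gamma_{t,T}\ge1/K$.

**Proposition 3.2.** If $V_t$ converges, then for every stable filter
$$E^{\min}_{t,T}\asymp E_{t,T}\asymp E'_{t,T}\asymp\Gamma_{t,T},\qquad 0\le t\le T .$$

*Proof.* By Lemma 3.1, $\mathcal Q$ lies between one half of $\mathcal Q_0+\|e_0\|^2_{V_0^{-1}}$ and that form itself. Since $V_t\ge Q$ for $t\ge1$, the matrices $V_t$, $S_t$, $W_t$ and their inverses are bounded. Therefore
$$\mathcal Q\asymp\mathcal D_T(e)+\sum_{s<T}\|\nu_s\|^2. \tag{11}$$
The largest eigenvalue of the covariance of $e_t$ is $\max\|e_t\|^2/\mathcal Q$. For the conditional covariance given all the $\nu_s$, the same formula holds with the maximum restricted to $\nu=0$. By (11), both maxima have order $\Gamma_{t,T}$. The $\nu_s$ and the observations determine each other, and they determine $\hat x_t$. This proves the claims for $E$ and $E^{\min}$.

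The difference $\delta_t=\hat x_t-\hat x'_t$ satisfies
$$\delta_{t+1}=(A-G'_tC)\delta_t+(G_t-G'_t)\nu_t .$$
The transition matrices of this recursion decay exponentially, and $\tilde{\mathbb E}\|\nu_t\|^2\le K$ by (11). Minkowski's inequality gives $\tilde{\mathbb E}\|\delta_t\|^2\le K$. Hence $E^{\min}_{t,T}\le E'_{t,T}\le2E_{t,T}+K\le K\Gamma_{t,T}$. ∎

## IV. Performance analysis

Fix a steady state $V$. Let $k$ be the largest size of a Jordan block of $J=UA^\top P^{-1}$ with eigenvalue on the unit circle, with $k=0$ if there is none. Set
$$d=\max(2k-1,0).$$
The next lemma removes the dependence on the dimension.

**Lemma 4.1.** If $V$ is exponentially stable, then $k\le2$.

*Proof.* In the coordinate $V_t^{-1}$, a variation $\Delta$ changes $P_{t+1}^{-1}$ by $J^\top\Delta J$ to first order. By Lemma 2.1(ii), the Jacobian of (3) is
$$\Delta\mapsto J^\top\Delta J-\operatorname{tr}(\Lambda J^\top\Delta J)\,I .$$
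Let $\mathcal K$ be the space of real symmetric solutions of $J^\top\Delta J=\Delta$. If $\dim\mathcal K\ge2$, some nonzero $\Delta\in\mathcal K$ has $\operatorname{tr}(\Lambda\Delta)=0$, and the Jacobian has eigenvalue $1$. Hence $\dim\mathcal K\le1$.

Take a Jordan chain of $J^\top$ with $|\lambda|=1$, scaled so that $J^\top u_1=\lambda u_1$ and $J^\top u_j=\lambda(u_j+u_{j-1})$. The nonzero matrix $\operatorname{Re}(u_1u_1^*)$ belongs to $\mathcal K$ and has rank at most two.

If $\lambda$ is not real and the chain has length at least two, then $\mathcal K$ also contains
$$\operatorname{Re}\big(\mathrm i\,(u_1u_2^*-u_2u_1^*)\big).$$
This matrix has rank four, since $u_1,u_2,\bar u_1,\bar u_2$ are independent.

If $\lambda=\pm1$ and the chain has length at least three, take it real. Direct substitution shows that $\mathcal K$ contains the rank-three matrix
$$u_1u_3^\top+u_3u_1^\top-u_2u_2^\top+\tfrac12(u_1u_2^\top+u_2u_1^\top).$$
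Both cases contradict $\dim\mathcal K\le1$. ∎

The transient of the filter can also affect the error. We call a *trapped mode* a nonzero sequence $(z_t)_{t\ge0}$ that decays exponentially and satisfies
$$z_0=0,\qquad z_t=J_tz_{t+1}\quad(t\ge0).$$
If $A$ is invertible, so is each $J_t$, and there is no trapped mode. There is none if $V_0=V$ either. In that case $z_t$ lies in the range of $J^n$, on which $J$ is injective, and $J^tz_t=0$.

**Proposition 4.1.** Suppose that $V_t\to V$ exponentially fast.

(i) If there is no trapped mode, then $\Gamma_{t,T}\le KT^d$ on $[0,T]$, and $\Gamma_{t,T}\asymp T^d$ on $[\alpha T,\beta T]$.

(ii) If there is a trapped mode, there exist $t_0$ and $1<\mu_1\le\mu_2<\kappa$ such that
$$\mu_1^{T-t}/K\le\Gamma_{t,T}\le K\mu_2^{T-t},\qquad t_0\le t\le T .$$

*Proof.* Let $\pi$ be the spectral projector of $J$ for the eigenvalues of modulus greater than one, and let $\pi'=I-\pi$. Negative powers of $J$ are taken on the range of $\pi$. For some $\rho<1$,
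$$\|J_t-J\|\le K\rho^t,\qquad\|J^{-t}\pi\|\le K\rho^t,\qquad\sum_{s=0}^T\|J^s\pi'\|^2\le KT^d .$$
For any sequence $z$, set
$$f_s=z_s-Jz_{s+1}=(z_s-J_sz_{s+1})+(J_s-J)z_{s+1}.$$
Then
$$\pi'z_t=J^{T-t}\pi'z_T+\sum_{s=t}^{T-1}J^{s-t}\pi'f_s,\qquad 
\pi z_t=J^{-t}\pi z_0-\sum_{s<t}J^{s-t}\pi f_s. \tag{12}$$
Apply the Cauchy-Schwarz inequality to the boundary terms and the first part of $f_s$, and the exponential bound to the second part. This gives
$$\|z_t\|\le K\big(T^d\mathcal D_T(z)\big)^{1/2}+K(1+t)\rho^t\max_s\|z_s\|. \tag{13}$$

*Upper bound in (i).* If it fails, there are horizons $T_j\to\infty$ and sequences $z^j$ with $\max_s\|z^j_s\|=1$ and $T_j^d\mathcal D_{T_j}(z^j)\to0$. By (13), the maxima are attained at bounded times. A subsequence therefore converges pointwise to a nonzero sequence $z$ with $z_0=0$ and $z_t=J_tz_{t+1}$. By (13) again, $\|z_t\|\le K(1+t)\rho^t$. Thus $z$ is a trapped mode, a contradiction.

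*Lower bound in (i).* We may assume that $k\ge1$ and $T$ is large. Take a chain $Ju_1=\lambda u_1$, $Ju_j=\lambda(u_j+u_{j-1})$ of length $k$, with $|\lambda|=1$. Let $\psi$ be a smooth function supported in $[\alpha/2,(1+\beta)/2]$ and equal to one near $[\alpha,\beta]$. Define
$$\psi^1_s=\psi(s/T),\qquad\psi^{j+1}_{s+1}=\psi^j_s-\psi^j_{s+1},\qquad z_s=\lambda^{-s}\sum_{j=1}^k\psi^j_su_j .$$
Then $z_0=z_T=0$ and
$$z_s-Jz_{s+1}=\lambda^{-s}\psi^{k+1}_{s+1}u_k=O(T^{-k}).$$
On the support of $z$, the difference $J_s-J$ is exponentially small in $T$. Hence $\mathcal D_T(z)\le KT^{1-2k}$, while $\|z_t\|=\|u_1\|$ on $[\alpha T,\beta T]$. For each such $t$, the real or the imaginary part of $z$ gives the bound.

*Proof of (ii).* Let $z$ be a trapped mode. Choose a norm with $|x|=|\pi x|+|\pi'x|$ and $|J^{-1}\pi x|\le\rho_0|\pi x|$, where $\rho_0<1$. Put $m_t=\sup_{s\ge t}|z_s|$. This is positive, because $z_s\ne0$ implies $z_{s+1}\ne0$.

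Letting $T\to\infty$ in (12) gives $|\pi'z_t|\le K\rho^tm_t$. Since $\pi z_{t+1}=J^{-1}\pi(z_t-f_t)$, we get
$$|z_{t+1}|\le\rho_0|z_t|+K\rho^tm_t .$$
Thus $m_{t+1}\le\rho_1m_t$ for some $\rho_1<1$ and all $t\ge t_0$. This forces $m_t=|z_t|$, so $|z_T|\le\rho_1^{T-t}|z_t|$. As $\mathcal D_T(z)=\|z_T\|^2$, the lower bound follows.

Finally, (6) gives $JPJ^\top<U\le V\le\kappa P$, so $\sigma(J)^2<\kappa$. By (10), the upper bound holds for any $\mu_2$ strictly between $\max(1,\sigma(J)^2)$ and $\kappa$. ∎

We can now state the main result.

**Proposition 4.2.** Let $c>0$, and suppose that $V_t$ converges to an exponentially stable steady state $V$. As $T\to\infty$, exactly one of the following holds uniformly for $t\in[\alpha T,\beta T]$:

- (a) $E_{t,T}\asymp1$;
- (b) $E_{t,T}\asymp T$;
- (c) $E_{t,T}\asymp T^3$;
- (d) $\mu_1^{T-t}/K\le E_{t,T}\le K\mu_2^{T-t}$, for some $1<\mu_1\le\mu_2<\kappa$.

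The same case holds for $E^{\min}_{t,T}$ and for every stable filter. Case (d) occurs exactly when there is a trapped mode, which requires $A$ singular and $V_0\ne V$. Otherwise (a), (b), (c) correspond to $k=0,1,2$.

*Proof.* Combine Proposition 3.2, Lemma 4.1 and Proposition 4.1. ∎

The steady-state model studied in [6] is obtained by taking $V_0=V$ and letting $T\to\infty$ with $t$ fixed.

**Corollary 4.1.** For any steady state $V$, this limit model exists. On it, the robust filter and every stable filter have error of order $(1+t)^d$. Its error dynamics $\bar A+\bar BH$ is stable if and only if $k=0$.

*Proof.* Now $J_s=J$ for all $s$. Use (12) with $\pi$ enlarged to include the eigenvalues of modulus one. This gives $\Gamma_{t,T}\le K(1+t)^d$. For $T\ge2t$, the test sequence built above for the horizon $2t$ and the window $[2t/3,4t/3]$, extended by zero, gives the matching lower bound.

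As observed in [6], the backward map in (5) preserves order, so $\Omega_t^{-1}$ increases with $T-t$. By Lemma 3.1 it is bounded, and so it converges. The matrix $\tilde K_0$ is the conditional covariance of $v_0$ given $e_0$. It stays bounded, because $v_0$ is a fixed linear function of $(e_0,e_1,\nu_0)$, whose variances are bounded. Hence all parameters in (5) converge, and the estimates of Proposition 3.2 pass to the limit.

Finally, $\bar B\tilde K\bar B^\top>0$, so the error covariance of the limit model is bounded exactly when $\bar A+\bar BH$ is stable. ∎

## V. Examples

Throughout this section $c>0$ is arbitrary and fixed. We call a model *regular* if (3) converges, from every $V_0>0$, to a single exponentially stable steady state.

### A. Polynomial growth

We choose the steady state first and then recover the model. Given $P>0$, a matrix $J$ and a number $q>0$, set $\theta=\vartheta(P)$ and
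$$U=JPJ^\top+qI,\quad A=PJ^\top U^{-1},\quad Q=(P^{-1}+J^\top J/q)^{-1},\quad M=U^{-1}-P^{-1}+\theta I. \tag{14}$$
As $J\to I$ and $q\to0$ we have $M\to\theta I>0$, so (14) defines an admissible model. The matrix inversion lemma gives $AUA^\top+Q=P$. Hence $V=\mathcal V(P)$ is a steady state with the prescribed $J$, and $W=I/q$ by (6).

**Proposition 5.1.** There are regular scalar models in cases (a) and (b). For every $n$, there is also a model with $n$ states such that, when the filter starts at a suitable steady state, $E^{\min}_{t,T}\asymp T^{2n-1}$ on $[\alpha T,\beta T]$.

*Proof.* For $n=1$, take $P=1$, $J$ close to $1$ and $q$ small. For $t\ge1$, recursion (3) reads
$$P_{t+1}=Q+\frac{A^2\kappa P_t}{1+M\kappa P_t}.$$
This map is increasing, concave, bounded, and positive at zero. It has a unique positive fixed point, which attracts every orbit and has slope less than one. Since $A\ne0$, we obtain (a) for $J\ne1$ and (b) for $J=1$.

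For general $n$, take $P=I$, $q=\varepsilon$ and $J=I+\varepsilon N$, with $N$ nilpotent of index $n$ and $\varepsilon$ small. Then $k=n$. Apply Propositions 3.2 and 4.1 with $V_0=V$. ∎

Thus the stability assumption in Proposition 4.2 cannot be removed. We next show that the cubic rate is compatible with it.

**Proposition 5.2.** In (14), take
$$P=\begin{bmatrix}1/3&0\\0&1\end{bmatrix},\qquad J=I+\varepsilon N,\qquad N=\begin{bmatrix}-1&1\\-1&1\end{bmatrix},\qquad q=\frac\varepsilon2 .$$
For all sufficiently small $\varepsilon>0$ the model is regular, and case (c) holds for every $V_0>0$.

*Proof.* Since $N\neq0$ and $N^2=0$, we have $k=2$, and $A$ is invertible. It remains to prove regularity. In this proof the constants $K$ do not depend on $\varepsilon$.

Let $Y=P^{-1}$ and $\Delta=V_t^{-1}-V^{-1}$, and use a superscript $+$ for the next time. We have
$$P_{t+1}^{-1}=Q^{-1}-Q^{-1}A(W+\Delta)^{-1}A^\top Q^{-1}.$$
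Using (6) and $W=I/q$, recursion (3) becomes
$$Z:=P_{t+1}^{-1}-Y=J^\top\Delta(I+q\Delta)^{-1}J,\qquad\Delta^+=Z-\big(\varphi(Y+Z)-\theta\big)I. \tag{15}$$

*Step 1: an absorbing set.* First, $V_{t+1}\le\kappa(AM^{-1}A^\top+Q)\le KI$. To bound $V_t^{-1}$, let $a\ge b$ be the eigenvalues of $\Delta$, and note that $b>-3$. Define
$$\Psi(\Delta)=a-\min(b,0)=\max(a,a-b).$$

We claim that $\Psi(\Delta^+)\le\Psi(Z)$. If $\theta_t\ge\theta$, the shift in (15) does not increase the largest eigenvalue and preserves the gap. If $\theta_t<\theta$, Lemma 2.1(iii) shows that $\Delta^+$ has a negative eigenvalue. So does $Z<\Delta^+$, and both values of $\Psi$ equal the common gap.

By Ostrowski's theorem [13, Theorem 4.5.9], congruence by $J$ multiplies each ordered eigenvalue by a number between the extreme eigenvalues of $J^\top J$. These are $1+O(\varepsilon)$. The eigenvalues of $\Delta(I+q\Delta)^{-1}$ are $a/(1+qa)$ and $b/(1+qb)$, so
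$$\Psi(\Delta^+)-\Psi(\Delta)\le\varepsilon\Big(K+\frac{K|a|-a^2/2}{1+\varepsilon a/2}\Big).$$
Uniformly for $\varepsilon\le1/3$, the term in parentheses is bounded above, and it is at most $-1$ for large $a$. Since $\Psi-3\le a\le\Psi$, every trajectory eventually stays in a compact set
$$\mathcal C=\{\Delta:\ I/K\le V^{-1}+\Delta\le KI\}.$$
This set is independent of $\varepsilon$, and we may take $0$ in its interior.

*Step 2: slow and fast variables.* Write
$$\Delta=\tau I+\begin{bmatrix}\zeta_1&\zeta_2\\\zeta_2&-\zeta_1\end{bmatrix},\qquad\eta=\varphi(Y+\Delta)-\theta .$$
The eigenvalues of $Y+\Delta$ are $2+\tau\pm r$, where $r=\sqrt{(1+\zeta_1)^2+\zeta_2^2}$. For fixed $\zeta$, the function $\varphi(Y+\Delta)$ increases from $0$ to $\infty$ as $\tau$ ranges over $(r-2,\infty)$, with derivative $\operatorname{tr}\Lambda\in(0,1)$. Hence $\eta=0$ defines a smooth function $\tau=h(\zeta)$ with $h(0)=0$. On $\mathcal C$,
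$$|\tau-h(\zeta)|\le K|\eta|,\qquad\|\Delta\|\asymp\|\zeta\|+|\eta|.$$

Expanding (15) on $\mathcal C$ gives
$$Z=\Delta+\varepsilon\big(N^\top\Delta+\Delta N-\tfrac12\Delta^2\big)+O(\varepsilon^2\|\Delta\|),\qquad\Delta^+=\Delta-\eta I+O(\varepsilon\|\Delta\|).$$
The matrices $Z$ and $\Delta^+$ have the same traceless part. Taking traceless parts in the first formula and replacing $\tau$ by $h(\zeta)$, we obtain
$$\zeta^+=\zeta+\varepsilon F(\zeta)+O(\varepsilon|\eta|+\varepsilon^2\|\zeta\|),\qquad 
F(\zeta)=\begin{bmatrix}-2\zeta_2-(2+\zeta_1)h(\zeta)\\2\zeta_1-\zeta_2h(\zeta)\end{bmatrix}. \tag{16}$$
Both $Y+\Delta$ and $Y+\Delta-\eta I$ are bounded and exceed $\theta I$. The mean value theorem and Lemma 2.1(ii) therefore give, for some $\rho<1$ independent of $\varepsilon$,
$$|\eta^+|\le\rho|\eta|+K\varepsilon(\|\zeta\|+|\eta|). \tag{17}$$

*Step 3: the slow flow.* The function $h$ depends only on $r$, say $h=\chi(r)$, and $\chi(1)=0$. Let $\Lambda_\pm$ be the eigenvalues of $\Lambda$ corresponding to $2+h\pm r$. By Lemma 2.1(ii),
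$$\chi'(r)=\frac{\Lambda_--\Lambda_+}{\Lambda_-+\Lambda_+}>0\qquad(r>0).$$
The parameters were chosen so that
$$\zeta^\top F(\zeta)=-\chi(r)(r^2-1)\le0,$$
with equality only on the circle $r=1$.

A solution of $\dot\zeta=F(\zeta)$ that stays on this circle has $h=0$, so it rotates about the origin. Since the circle is centered at $(-1,0)$, that solution is zero. By LaSalle's principle [12], the origin is globally asymptotically stable. The linearization there is
$$\begin{bmatrix}-2\chi'(1)&-2\\2&0\end{bmatrix},$$
which has negative trace and positive determinant. So the origin is also locally exponentially stable.

Let $\Phi_s$ be the flow, and fix a closed ball about the origin containing the $\zeta$-components of $\mathcal C$. For some $s_1>0$, we have $\|\Phi_{s_1}(\zeta)\|^2\le\|\zeta\|^2/2$ on this ball. The smooth function $L(\zeta)=\int_0^{s_1}\|\Phi_s(\zeta)\|^2ds$ then satisfies, on the ball,
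$$L\asymp\|\zeta\|^2,\qquad\|\nabla L\|\le K\|\zeta\|,\qquad\nabla L^\top F\le-\|\zeta\|^2/2 .$$

*Step 4: convergence.* Put $\mathcal L=L(\zeta)+\eta^2$, so that $\mathcal L\asymp\|\Delta\|^2$ on $\mathcal C$. By (16) and (17),
$$\mathcal L^+-\mathcal L\le-\tfrac\varepsilon2\|\zeta\|^2-(1-\rho^2)\eta^2+K\varepsilon\|\zeta\||\eta|+K\varepsilon\eta^2+K\varepsilon^2\|\zeta\|^2 .$$
For small $\varepsilon$ the right side is at most $-\frac\varepsilon4(\|\zeta\|^2+\eta^2)$. With Step 1, this proves global convergence. Near zero it gives $\|\Delta_t\|\le K\rho_\varepsilon^t\|\Delta_0\|$ with $\rho_\varepsilon<1$, so the Jacobian at zero is stable. ∎

### B. Exponential growth

In the last example the steady-state model is stable, yet every estimator has exponentially large error on the finite-horizon model.

**Proposition 5.3.** Fix $a\in(\kappa^{-1/2},1)$ and consider
$$A=\begin{bmatrix}a&\ell\\0&0\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad R=1,\quad Q=\varepsilon Q_0,\quad Q_0=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}.$$
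For $\ell$ sufficiently large and then $\varepsilon>0$ sufficiently small, the model is regular and its steady-state error dynamics $\bar A+\bar BH$ is stable. Nevertheless, for a suitable $V_0=\omega I$ with $\omega>0$,
$$E^{\min}_{t,T}\asymp E_{t,T}\asymp\lambda_\varepsilon^{2(T-t)},\qquad1\le t\le T,$$
where $\lambda_\varepsilon\to1/a$ as $\varepsilon\to0$.

*Proof.* Write $A=ub^\top$, with $u=(1,0)^\top$ and $b=(a,\ell)^\top$. The pair $(A,C)$ is observable for $\ell\ne0$, and $M=uu^\top$. With $s_t=b^\top U_tb>0$, we have
$$P_{t+1}=P(s_t),\qquad P(s):=\varepsilon Q_0+s\,uu^\top .$$
So (3) reduces to a scalar recursion $s_{t+1}=f_\varepsilon(s_t)$, where
$$f_\varepsilon(s)=b^\top\big(I+\mathcal V(P(s))M\big)^{-1}\mathcal V(P(s))\,b .$$
By Lemma 2.1(i), $f_\varepsilon$ converges in $C^1$, on compact subsets of $(0,\infty)$, to
$$f_0(s)=\frac{a^2\kappa s}{1+\kappa s}.$$
The only positive fixed point of $f_0$ is $s^*=a^2-1/\kappa$.

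*Step 1: the choice of $\ell$.* Fix $\mu\in(1,a^2\kappa)$, and let $V^{(s)}=\mathcal V(Q_0+suu^\top)$. As $s\to\infty$,
$$s\,u^\top(V^{(s)})^{-1}u=\frac{s}{s+3/2}-\vartheta(uu^\top+Q_0/s)\longrightarrow\frac1\kappa .$$
The Cauchy-Schwarz inequality gives $b^\top V^{(s)}b\ge a^2/\big(u^\top(V^{(s)})^{-1}u\big)$. Hence $b^\top V^{(s)}b\ge\mu s$ for all $s\ge s'$, where $s'$ does not depend on $\ell$. We also have $b^\top V^{(s)}b\ge\ell^2$, because $V^{(s)}\ge Q_0\ge I$.

Fix $\ell$ with $\ell^2\ge\mu s'$ and $\ell>1/\bar\theta$, where $\bar\theta=\vartheta(Q_0)$. By homogeneity,
$$b^\top\mathcal V(P(s))b\ge\mu s\qquad\text{for all }s,\varepsilon>0 .$$

*Step 2: regularity.* Since $M\le I$, we have $U_t\ge V_t/(1+\|V_t\|)$. For $t\ge1$, the diagonal entries of $U_t$ are at most $1$ and $2\kappa\varepsilon$. Therefore
$$\frac{\mu s}{1+3\kappa\varepsilon+\kappa s}\le f_\varepsilon(s)\le\|b\|^2(1+2\kappa\varepsilon).$$
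The lower bound is increasing in $s$, and its slope at zero exceeds one uniformly for small $\varepsilon$. So there is a compact invariant interval $\mathcal I\subset(0,\infty)$, independent of small $\varepsilon$, that every orbit enters.

On $\mathcal I$, the quantity $sf_0'(s)/f_0(s)=1/(1+\kappa s)$ is positive and uniformly less than one. For small $\varepsilon$, the map $f_\varepsilon$ is thus a strict contraction of $\mathcal I$ in the variable $\log s$. Its fixed point $s^*_\varepsilon$ tends to $s^*$. The only possible nonzero eigenvalue of the Jacobian of (3) is $f'_\varepsilon(s^*_\varepsilon)$, so the model is regular.

*Step 3: the steady-state model.* We have $J_t=U_tb\,u^\top P_{t+1}^{-1}$, and hence
$$J_tU_{t+1}b=m_\varepsilon(s_t)\,U_tb,\qquad m_\varepsilon(s):=u^\top\big[I+\big(M-\vartheta(P(s))I\big)P(s)\big]^{-1}b. \tag{18}$$
For $s>0$, the limit as $\varepsilon\to0$ is $m_0(s)=a/(s+1/\kappa)$, locally uniformly. The eigenvalues of $J$ are therefore $0$ and
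$$\lambda_\varepsilon=m_\varepsilon(s^*_\varepsilon)\longrightarrow1/a>1 .$$
Thus $k=0$, and $\bar A+\bar BH$ is stable by Corollary 4.1.

*Step 4: a trapped mode.* At $s=0$,
$$\lim_{\varepsilon\to0}m_\varepsilon(0)=u^\top(I-\bar\theta Q_0)^{-1}b=\frac{a(1-2\bar\theta)-\ell\bar\theta}{\det(I-\bar\theta Q_0)}<0 .$$
So $m_\varepsilon$ has a zero in $(0,s^*_\varepsilon)$. Along the orbit of that zero, $m_\varepsilon$ tends to $\lambda_\varepsilon$, and so it vanishes only finitely often. Let $s_0$ be the last point of the orbit at which it vanishes. For $V_0=\omega I$,
$$b^\top U_0b=\frac{a^2\omega}{1+\omega}+\ell^2\omega,$$
which equals $s_0$ for a suitable $\omega>0$. With this choice, $m_\varepsilon(s_0)=0$ and $m_\varepsilon(s_t)\ne0$ for $t\ge1$. Define
$$z_0=0,\qquad z_t=U_tb\prod_{j=1}^{t-1}m_\varepsilon(s_j)^{-1}\quad(t\ge1).$$
By (18), $z_t=J_tz_{t+1}$ for every $t\ge0$. Since $m_\varepsilon(s_j)\to\lambda_\varepsilon$ exponentially fast, $\|z_t\|\asymp\lambda_\varepsilon^{-t}$ for $t\ge1$. Hence
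$$\Gamma_{t,T}\ge\frac{\|z_t\|^2}{\|z_T\|^2}\ge\lambda_\varepsilon^{2(T-t)}/K .$$
Equation (18) also gives $\|J_t\cdots J_{s-1}\|\le K\lambda_\varepsilon^{s-t}$, so (10) provides the matching upper bound. Proposition 3.2 completes the proof. ∎

Letting $a$ decrease to $\kappa^{-1/2}$, we obtain the following.

**Corollary 5.1.** For every $c>0$, the supremum of
$$\limsup_{T\to\infty}\Big(\max_{t}E^{\min}_{t,T}\Big)^{1/T}$$
over regular models and initial covariances equals $\kappa$. The supremum is the same over models with two states, one output and stable $A$, and it is not attained.

*Proof.* Propositions 3.2 and 5.3 give the lower bound. Inequality (10), with $\sigma(J)^2<\kappa$, shows that each regular model has a rate strictly below $\kappa$. ∎

## VI. Conclusion

When the robust filter converges to an exponentially stable steady state, its least favorable error is bounded, linear, cubic or exponential in the horizon, and no estimator does better in order. Each case occurs at every positive tolerance, and (1) gives the exact limit on the exponential base. The performance bound of [6] therefore needs a condition beyond convergence of the filter. In steady state, the exact condition is that $J$ have no eigenvalue on the unit circle. For a bound uniform over finite horizons, trapped modes must also be excluded.

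The unbounded examples rely on exact relations among the model, the tolerance and, in case (d), the initial covariance. We do not claim that they persist under perturbation. For filters that converge more slowly than exponentially, Propositions 3.1 and 3.2 still apply, but we have not classified the possible rates.
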